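# The Price of Myopia in the Knowledge-Gradient Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian ranking and selection, the knowledge-gradient stopping rule ends sampling once the expected value of every single measurement is below a threshold $c$. We ask what this rule achieves when $c$ is treated as a tuning parameter. For a fixed number of alternatives with independent nondegenerate normal priors and normal noise of common known variance, we find the asymptotic expected sample size and expected opportunity cost of the rule under knowledge-gradient sampling. If $c$ is the cost of a measurement, as originally proposed, then as $c\to0$ the total expected cost is of order $1/\log(1/c)$, while the optimum is of order $c^{2/3}$. If $c$ is tuned, the rule reaches expected opportunity cost $\varepsilon\to0$ with $(C_*+o(1))\log(1/\varepsilon)$ times the smallest possible expected number of measurements. The constant $C_*$ does not depend on the prior, the noise variance, or the number of alternatives. Thresholds that vary with the largest posterior precision remove this loss and make knowledge-gradient sampling optimal to first order among all sampling and stopping rules.

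**Key words.** ranking and selection, Bayesian statistics, optimal stopping, knowledge gradient

**AMS subject classifications.** 62F07, 62L10, 62L15

## 1. Introduction

We consider the problem of selecting the best of $M\ge2$ alternatives from noisy measurements when the number of measurements is not fixed in advance. The unknown values have independent nondegenerate normal priors. The noise is normal with a common known variance, which we take to be 1. A procedure is judged by its expected sample size $\mathbb EN$ and by its expected opportunity cost $R$, the expected amount by which the selected alternative falls short of the best.

The knowledge-gradient (KG) policy measures the alternative whose next measurement has the largest expected value. Frazier, Powell, and Dayanik [10, section 8.1] paired it with a stopping rule: stop when that value drops below $c$, where $c$ is to be read as the cost of a measurement. They reported that KG did much better with this rule than with a standard rule based on opportunity cost. Yet the rule is known to stop no later than an optimal one [8], and it can stop far too early [5, 9].

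These reports are compatible, because stopping too early at a given $c$ says little about the curve $(\mathbb EN,R)$ traced as $c$ varies. We therefore ask whether myopia makes the rule inefficient or only mislabels its threshold. We show that it does both, to very different degrees.

Let $L=\sqrt{2\log(1/c)}$, and let $2g$ be the prior density at zero of the gap between the two best alternatives. For fixed $M$ and a fixed prior, we prove that as $c\to0$,
$$
\mathbb EN\sim4gL\log L,\qquad R\sim\frac{\pi^2g}{6L^2}.
$$
We also find the best performance of any procedure, in terms of a universal constant $\kappa$ defined by a Brownian testing problem. This has three consequences.

(i) *The threshold should not be read as a cost.* When a measurement costs $\gamma\to0$, the choice $c=\gamma$ has total expected cost asymptotic to $\pi^2g/(12\log(1/\gamma))$. The optimum is asymptotic to $\kappa g\gamma^{2/3}$.

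(ii) *After tuning, myopia costs exactly one logarithm.* To reach $R\le\varepsilon$ as $\varepsilon\to0$, the rule needs
$$
\Big(\frac{3\pi}{\sqrt2\,\kappa^{3/2}}+o(1)\Big)\log\frac1\varepsilon
$$
times the expected number of measurements that the best procedure needs. The tuned rule uses order $\varepsilon^{-1/2}\log(1/\varepsilon)$ measurements, whereas any fixed budget must be at least of order $\varepsilon^{-1}$.

(iii) *The sampling policy loses nothing to first order.* With suitable thresholds depending on the largest posterior precision, KG attains the optimal rate and the optimal constant.

Section 3 formulates the problem. Section 4 shows that, outside a negligible event, the stopped KG policy behaves as a sequential test between the two best alternatives. Section 5 treats constant thresholds, section 6 treats varying thresholds and the lower bound, and section 7 compares them. Longer proofs are in Appendix A.

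## 2. Literature review

The KG policy is due to Gupta and Miescke [12] and was analyzed for fixed budgets in [10]. Ryzhov [19] found its limiting allocation for fixed true values. In that allocation each inferior alternative is sampled in inverse proportion to its gap, a pattern that reappears in our Proposition 4.3. Li and Gao [17] gave finite-time bounds, again without adaptive stopping.

The KG stopping rule was developed further in [8]. Its tendency to stop early comes from the nonconcavity of the value of information [9]. Chick and Frazier [5] responded with rules built from the optimal comparison of one alternative against a known standard, and they evaluated these rules numerically for several alternatives. Chick, Li, and Hong [6] give a recent account of this cost-based formulation. Comparing procedures through the curve $(\mathbb EN,R)$ is the method of Branke, Chick, and Schmidt [3]. We know of no earlier asymptotic determination of this curve for the KG rule.

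The Brownian problem that defines $\kappa$ is that of Chernoff [4] and Bather [1], with a flat prior. For testing the sign of a single parameter, Bickel and Yahav [2] showed that Brownian problems of this type govern the Bayes risk at small sampling cost; see also Lai [16]. Fudenberg, Strack, and Strzalecki [11] studied two normal alternatives in continuous time and contrasted constant and time-varying boundaries. The exponent $2/3$ and the idea of a varying boundary come from this literature. What we add in section 6 is the sharp constant for any $M$ under adaptive sampling, together with the fact that KG sampling attains it.

The dominant role of near ties between the two best alternatives is also known. Komiyama et al. [15] used it to obtain the order $1/n$ of the Bayesian opportunity cost for Bernoulli rewards and a fixed budget $n$. Jang, Komiyama, and Yamazaki [14] and Russo and Pacchiano [18] used it to bound expected sample sizes under a constraint on the prior probability of error, up to logarithmic or constant factors. Huang, Hou, and Tan [13] reduce a fixed-budget problem to a sign problem, as our lower bound does. None of these works analyzes the KG stopping rule.

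## 3. Problem formulation

We give the model, the one feature of the prior that matters to first order, and the limiting test problem.

### 3.1. A formal model

The values $Y_x\sim\mathcal N(\mu^0_x,1/\beta^0_x)$, $x=1,\dots,M$, are independent, with $0<\beta_x^0<\infty$. A measurement of $x$ returns $Y_x$ plus independent standard normal noise. For noise variance $\sigma^2$, our results apply after dividing values, costs, and thresholds by $\sigma$. After $n$ measurements, the posterior of $Y_x$ has mean $\mu^n_x$ and precision $\beta^n_x$. Each measurement of $x$ adds 1 to its precision. We write $t^n=\max_x\beta_x^n$.

A *procedure* consists of an adaptive sampling policy, an almost surely finite stopping time $N$, and a selection $x^N$. It may be randomized. Put
$$
\mathrm{OC}=\max_xY_x-Y_{x^N},\qquad R=\mathbb E[\mathrm{OC}].
$$
Our two benchmarks are infima over all procedures:
$$
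\Gamma(\gamma)=\inf\{\gamma\,\mathbb EN+R\},\qquad n^*(\varepsilon)=\inf\{\mathbb EN:R\le\varepsilon\}.
$$
Throughout, $M$ and the prior are fixed. The letter $C$ denotes positive constants that may depend on them and on the profile $h$ introduced below.

### 3.2. Near ties

Let $Y_{(1)}>\dots>Y_{(M)}$ be the ordered values. Put $\delta_k=Y_{(1)}-Y_{(k)}$ and $\delta=\delta_2$. If $p_x$ and $P_x$ are the prior density and distribution function of $Y_x$, then $\delta$ has the bounded Lipschitz density
$$
q(r)=\sum_{i\ne j}\int p_i(y+r)p_j(y)\prod_{k\ne i,j}P_k(y)\,dy,\qquad r\ge0.
$$
Define
$$
g=\frac{q(0)}2=\sum_{i<j}\int p_i(y)p_j(y)\prod_{k\ne i,j}P_k(y)\,dy>0. \tag{1}
$$
Since the priors are independent with bounded densities, $\mathbb P\{\delta_3\le r\}\le Cr^2$. Hence $\mathbb E[1/\delta_k]<\infty$ for $k\ge3$.

### 3.3. A limiting test problem

Under $\mathbb P_\theta$, let $X(u)=\theta u+\sqrt2B(u)$, where $B$ is a standard Brownian motion. A *test* is a stopping time $\tau$ with a decision $\psi\in\{-1,1\}$, both of which may use independent randomization. Its risk is
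$$
r_\theta=\mathbb E_\theta\big[2\tau+|\theta|1_{\{\theta\psi<0\}}\big].
$$
Taking infima over tests, define
$$
\kappa=\inf\int_{\mathbb R}r_\theta\,d\theta,\qquad \kappa_A=\inf\int_{-A}^Ar_\theta\,d\theta .
$$

**Definition 3.1.** A function $h:(0,\infty)\to(0,\infty)$ is a *tapered profile* if, for some $u_0>0$, it equals $u^{1/4}$ on $(0,u_0]$, is Lipschitz on $[u_0,\infty)$, and is constant for large $u$. The *flat profile* is $h\equiv1$.

Every profile of either kind satisfies
$$
C^{-1}\min(1,u^{1/4})\le h(u)\le\bar h:=\sup h<\infty. \tag{2}
$$
For $\alpha>0$, let $\tau(\alpha)=\inf\{u>0:|X(u)|\ge\alpha h(u)\}$. The test that stops at $\tau(1)$ and reports the sign of $X$ has integrated risk $J(h)=J_1(h)+J_2(h)$, where
$$
J_1(h)=2\int_{\mathbb R}\mathbb E_\theta\tau(1)\,d\theta,\qquad J_2(h)=\int_{\mathbb R}|\theta|\,\mathbb P_\theta\{\theta X(\tau(1))<0\}\,d\theta .
$$

**Proposition 3.1.** *For every tapered profile, $J(h)<\infty$. Moreover,*
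$$
0<\kappa=\sup_A\kappa_A=\inf_{h\ \mathrm{tapered}}J(h).
$$

The proof is in Appendix A.

## 4. Knowledge-gradient stopping rules

### 4.1. Definition

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $f(z)=z\Phi(z)+\varphi(z)$. Define
$$
\rho(\beta)=\sqrt{\beta(\beta+1)},\qquad F(\beta,d)=\frac{f(-\rho(\beta)d)}{\rho(\beta)},\qquad \Delta_x^n=\Big|\mu_x^n-\max_{y\ne x}\mu_y^n\Big|.
$$
By [10, Theorem 4.1], one measurement of $x$ raises the largest posterior mean by $F(\beta_x^n,\Delta_x^n)$ in expectation. KG measures the maximizer of this quantity with the smallest index. We denote the maximum by $\nu^n$. Since $f$ is positive and increasing, $F$ is strictly decreasing in $\beta$ and in $d\ge0$.

Given a profile $h$ and a scale $L$, put $\ell(t)=Lh(t/L^2)$. The procedure $\mathrm{KG}(h,L)$ samples by KG, stops at
$$
N=\inf\{n\ge0:\nu^n<\exp(-\ell(t^n)^2/2)\}, \tag{3}
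$$
and selects an alternative with the largest posterior mean. The flat profile gives the rule of [10] with $c=e^{-L^2/2}$. We also use the times
$$
T_\ell=\inf\{n\ge0:\nu^n<e^{-\ell^2/2}\}
$$
for constant levels $\ell$.

### 4.2. Behavior

We first observe that KG never measures an alternative that is known more precisely than its rival.

**Lemma 4.1.** *Suppose KG measures $x$ at time $n$, and let $y$ attain $\max_{y\ne x}\mu_y^n$. Then $\beta_y^n\ge\beta_x^n$ and $|\mu_x^n-\mu_y^n|=\Delta_x^n$, and one of $x,y$ has the largest posterior mean.*

*Proof.* Only the inequality needs proof. If $\mu_x^n\ge\mu_y^n$, then $\Delta_y^n=\Delta_x^n$. Otherwise $y$ has the largest mean and $\Delta_y^n\le\Delta_x^n$. In both cases
$$
F(\beta_x^n,\Delta_x^n)\ge F(\beta_y^n,\Delta_y^n)\ge F(\beta_y^n,\Delta_x^n),
$$
so $\beta_x^n\le\beta_y^n$. ∎

We call $y$ the *partner* of $x$. The next lemma converts a threshold on $F$ into a threshold on $\rho(\beta)d$.

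**Lemma 4.2.** *For all sufficiently large $\ell$, all $\beta\ge\min_x\beta_x^0$, and all $d\ge0$:*

(a) *if $F(\beta,d)\ge e^{-\ell^2/2}$, then $\rho(\beta)d\le\ell$;*

(b) *if $F(\beta,d)<e^{-\ell^2/2}$ and $\beta\le\ell^{24}$, then $\rho(\beta)d\ge\ell-1$.*

*Proof.* The identity $f(-z)=\varphi(z)\int_0^\infty se^{-zs-s^2/2}ds$ gives
$$
f(-\ell)\le \ell^{-2}e^{-\ell^2/2},\qquad f(-(\ell-1))\ge C^{-1}\ell^{-2}e^{\ell}e^{-\ell^2/2}.
$$
Both claims now follow from the monotonicity of $f$. ∎

Together, these lemmas show that the largest precision can grow only while two alternatives of nearly equal precision are nearly tied. This gives a tail bound on the stopping time, whose proof is in Appendix A.

**Proposition 4.1.** *For all sufficiently large $\ell$, the time $T_\ell$ is almost surely finite, and*
$$
\mathbb P\{t^{T_\ell}>z\ell^2\}\le Ce^{-z/C}\qquad\text{for all }z>0.
$$

In (3) we have $N\le T_{\bar hL}$, and always $n\le Mt^n$. Hence $\mathbb EN^2\le CL^4$.

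### 4.3. Reduction to two alternatives

Let $W_1,\dots,W_M$ be independent standard Brownian motions, independent of $Y$. We realize the $k$th measurement of $x$ as
$$
Y_x+W_x(\beta_x^0+k)-W_x(\beta_x^0+k-1).
$$
When $x$ has precision $\beta$, its posterior mean is then
$$
Y_x+\frac{W_x(\beta)+\xi_x}{\beta},\qquad \xi_x=\beta_x^0(\mu_x^0-Y_x)-W_x(\beta_x^0). \tag{4}
$$
Fix a profile, and for large $L$ put
$$
\lambda=\log L,\qquad \eta=L^{-1/20},\qquad \omega=L^{-1/5},\qquad T=T_{L^{1/8}},\qquad t_*=\lambda^2L^{1/4}.
$$
By (2), $\ell(t^n)\ge L^{1/2}/C$, so $T\le N$. Let $\mathcal G$ be the event on which the following hold for every $x$:

- $|Y_x|\le\lambda$;
- $|W_x(t)|\le\lambda\max(t^{1/4},t^{1/2})$ for $0\le t\le L^3$;
- $|W_x(t)-W_x(t')|\le\lambda$ for $t,t'\le L^3$ with $|t-t'|\le1$;
- $t^T\le t_*$ and $t^N\le\lambda^2L^2$.

Let $\mathcal H=\{Y_{(2)}-Y_{(3)}<\eta\}$, which is empty when $M=2$, and put $\mathcal A=\mathcal G\setminus\mathcal H$.

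**Proposition 4.2.** *As $L\to\infty$, we have $\mathbb P(\mathcal G^c)=O(L^{-p})$ for every $p$, and*
$$
\mathbb P(\mathcal A^c)\to0,\qquad \mathbb E[N;\mathcal A^c]=o(L),\qquad \mathbb E[\mathrm{OC};\mathcal A^c]=o(L^{-2}).
$$

Let $a$ and $b$ be the truly best and second-best alternatives, and put
$$
D(t)=\delta t+W_a(t)-W_b(t),\qquad X(u)=D(L^2u)/L .
$$
Conditionally on $Y$, this $X$ is the process of section 3.3 with $\theta=L\delta$. Write $s^n=\min(\beta_a^n,\beta_b^n)$.

**Proposition 4.3.** *For all sufficiently large $L$, the following hold on $\mathcal A$.*

(a) *Both $\beta_a^N$ and $\beta_b^N$ lie in $[s^N,s^N+1]$. With $u^N=s^N/L^2$,*
$$
|X(u^N)|>(1-\omega)h(u^N),\qquad \tau(1-\omega)\le u^N<\tau(1+\omega).
$$
*The procedure selects $a$ if $X(u^N)>0$, and $b$ otherwise.*

(b) *Let $x$ have true rank $k\ge3$, and put $\ell^*=\sup_{t\le t^N}\ell(t)$. Then $\beta_x^N\le t_*+1+2\ell^*/\delta_k$. For the flat profile, $\beta_x^N=(1+o(1))L/\delta_k$ uniformly on $\mathcal A$.*

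The proofs are in Appendix A, and we sketch the idea here. By the early time $T$, every alternative has been measured enough to identify the pair $\{a,b\}$. From then on, KG treats this pair as it treats a problem with two alternatives: it measures whichever is less precisely known [10, Lemma 7.1]. Measurements of other alternatives interrupt this sequence without changing it.

## 5. The constant threshold

For the flat profile, Proposition 4.3 identifies the KG rule, up to negligible errors, with Wald's sequential probability ratio test [20] for the sign of $Y_a-Y_b$, with barriers $\pm L$.

**Theorem 5.1.** *In the model of section 3.1, run KG with the constant threshold $c=e^{-L^2/2}$. As $c\to0$,*
$$
R\sim\frac{\pi^2g}{6L^2}, \tag{5}
$$
$$
\mathbb EN=L\,\mathbb E\Big[\frac{2\tanh(L\delta/2)}{\delta}+\sum_{k=3}^M\frac1{\delta_k}\Big]+o(L)=4gL\log L+O(L). \tag{6}
$$
*Moreover, $N/L\to2/\delta+\sum_{k\ge3}1/\delta_k$ in probability.*

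The proof is in Appendix A. The formulas show where the rule wastes effort. Its opportunity cost comes from gaps $\delta$ of order $1/L$. Larger gaps contribute little opportunity cost, but the rule still spends about $2L/\delta$ measurements on them. Each dyadic range of gaps between $1/L$ and 1 therefore adds order $L$ to $\mathbb EN$, and there are order $\log L$ such ranges.

## 6. Asymptotic optimality

A tapered profile lets the procedure stop early when the gap is large. In this section we show that this change is enough. We begin with a bound for all procedures.

**Proposition 6.1.** $\liminf_{\gamma\to0}\gamma^{-2/3}\Gamma(\gamma)\ge\kappa g$.

*Proof.* Put $L=\gamma^{-1/3}$, and fix a procedure and $A>0$. For $i<j$, use the coordinates $m=(Y_i+Y_j)/2$ and $\theta=L(Y_i-Y_j)$, whose Jacobian gives $dY_i\,dY_j=dm\,d\theta/L$. Consider the event
$$
\{|\theta|\le A,\ \ Y_k<m-A/(2L)\text{ for all }k\ne i,j\}.
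$$
On this event $i$ and $j$ are the two best alternatives, so the events for different pairs are disjoint.

Fix $m$ and $(Y_k)_{k\ne i,j}$. Replace a measurement $\hat y$ of $i$ by $(\hat y-m)/L$, and a measurement of $j$ by $(m-\hat y)/L$. In either case the result has law $\mathcal N(\theta/(2L^2),1/L^2)$, which is the law of an increment of $X$ over time $1/(2L^2)$. Measurements of other alternatives act as independent randomization.

The procedure thus defines a test. Its stopping time $\tau$ is the number of measurements of $i$ and $j$ divided by $2L^2$, and $\psi=1$ exactly when $i$ is selected. On the event above,
$$
\gamma N+\mathrm{OC}\ge L^{-1}\big(2\tau+|\theta|1_{\{\theta\psi<0\}}\big).
$$
Integrating and summing over pairs gives
$$
L^2\,\Gamma(\gamma)\ge\kappa_A\sum_{i<j}\int\min_{|\theta|\le A}\Big[p_i\big(m+\tfrac\theta{2L}\big)p_j\big(m-\tfrac\theta{2L}\big)\Big]\prod_{k\ne i,j}P_k\big(m-\tfrac A{2L}\big)\,dm .
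$$
By Fatou's lemma and (1), the lower limit is at least $\kappa_Ag$. Let $A\to\infty$ and apply Proposition 3.1. ∎

**Theorem 6.1.** *In the model of section 3.1, for each tapered profile $h$, the procedure $\mathrm{KG}(h,L)$ satisfies*
$$
\limsup_{L\to\infty}\frac{\mathbb EN}L\le gJ_1(h),\qquad \limsup_{L\to\infty}L^2R\le gJ_2(h). \tag{7}
$$
*Consequently, as $\gamma\to0$,*
$$
\Gamma(\gamma)\sim\kappa g\gamma^{2/3}.
$$
*For every $\zeta>0$, there is a tapered profile $h$, independent of $M$ and of the prior, such that $\mathrm{KG}(h,\gamma^{-1/3})$ has total expected cost at most $(1+\zeta)\Gamma(\gamma)$ for all sufficiently small $\gamma$.*

The proof is in Appendix A.

**Remark 6.1.** The profile $h(u)=\min(1,u^{1/4})$ already attains the optimal order. With $L=\gamma^{-1/3}$, it stops at the first $n$ for which
$$
\nu^n<\exp\big(-\tfrac12\min\{L^2,L\sqrt{t^n}\}\big).
$$

## 7. The price of myopia

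We now compare constant thresholds with the optimum, still in the model of section 3.1.

Lowering $c$ delays stopping, which cannot increase $R$, by Jensen's inequality applied to $\max_x\mu_x^N$. Together with (5), this shows that $R$ is bounded away from zero when $c$ is. Only the regime $c\to0$ therefore matters below.

**Corollary 7.1.** *As $\gamma\to0$, KG with the constant threshold $c=\gamma$ satisfies*
$$
\gamma\,\mathbb EN+R\sim\frac{\pi^2g}{12\log(1/\gamma)}.
$$
*The infimum of $\gamma\,\mathbb EN+R$ over constant thresholds is asymptotic to*
$$
(2\pi^2)^{1/3}g\,\big(\gamma\log(1/\gamma)\big)^{2/3}.
$$
*It is attained to first order by $c=e^{-L^2/2}$ with $L^3=\pi^2/(4\gamma\log(1/\gamma))$.*

*Proof.* By Theorem 5.1, the total cost is
$$
(1+o(1))\,g\Big(4\gamma L\log L+\frac{\pi^2}{6L^2}\Big).
$$
Taking $L^2=2\log(1/\gamma)$ gives the first claim. The stated choice of $L$ gives the stated cost. Any choice that does at least as well must satisfy $\log L\sim\frac13\log(1/\gamma)$. Substituting this for $\log L$ and minimizing over $L$ completes the proof. ∎

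To first order, then, the best threshold depends on neither $M$ nor the prior. It is smaller than every power of the cost of a measurement.

Let $n^{\rm const}(\varepsilon)$ be the infimum of $\mathbb EN$ over KG procedures with a constant threshold and $R\le\varepsilon$. Define $n^{\rm tap}(\varepsilon)$ in the same way for tapered profiles.

**Corollary 7.2.** *As $\varepsilon\to0$,*
$$
n^*(\varepsilon)\sim n^{\rm tap}(\varepsilon)\sim2\Big(\frac{\kappa g}3\Big)^{3/2}\varepsilon^{-1/2},\qquad n^{\rm const}(\varepsilon)\sim\frac{2\pi}{\sqrt6}\,g^{3/2}\varepsilon^{-1/2}\log\frac1\varepsilon .
$$
*In particular,*
$$
\frac{n^{\rm const}(\varepsilon)}{n^*(\varepsilon)}\sim\frac{3\pi}{\sqrt2\,\kappa^{3/2}}\log\frac1\varepsilon .
$$

*Proof.* For constant thresholds, solve (5) for $L$ and substitute in (6).

For the lower bound on $n^*$, take $\gamma=(3\varepsilon/(\kappa g))^{3/2}$. Proposition 6.1 gives $\gamma n^*(\varepsilon)+\varepsilon\ge(3-o(1))\varepsilon$, which is the required bound.

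For the upper bound, (7) with $L^2=(1+o(1))gJ_2(h)/\varepsilon$ gives
$$
n^{\rm tap}(\varepsilon)\le(1+o(1))\,g^{3/2}J_1(h)J_2(h)^{1/2}\varepsilon^{-1/2}.
$$
The inequality of arithmetic and geometric means gives $J_1J_2^{1/2}\le2(J/3)^{3/2}$. Take the infimum over $h$ and apply Proposition 3.1. ∎

**Remark 7.1.** For a fixed budget $n$, repeat the proof of Proposition 6.1 with $L=\sqrt n$ and no sampling cost. Then $\tau\le1/2$, and the best decision is the sign of $X(1/2)$. Every policy therefore has
$$
\liminf_{n\to\infty}nR\ge g\int_{\mathbb R}|\theta|\Phi(-|\theta|/2)\,d\theta=2g.
$$
A fixed budget must be at least $(2g-o(1))/\varepsilon$, which is nearly the square of $n^{\rm const}(\varepsilon)$.

## 8. Conclusion

The threshold in the KG stopping rule is a poor proxy for the cost of a measurement. Once it is tuned, however, the rule is within a logarithmic factor of the optimal expected sample size. That factor comes from holding the threshold constant, and tapering the threshold removes it without any change to the sampling policy.

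These results are asymptotic and assume independent normal priors and a common known variance. They are not uniform in $M$. In particular, the sum over $k\ge3$ in (6) can exceed the logarithmic term when $M$ is large and $L$ is moderate. We have no closed form for $\kappa$, and we have not studied finite-sample performance. The behavior of the rule when $M$ grows with $L$ remains open.

## Appendix A. Proofs

We begin with two Brownian estimates. Both here and later we use the identity
$$
\int_{\mathbb R}\mathbb P_\theta\{|X(u)|<z\}\,d\theta=2z/u. \tag{8}
$$

**Lemma A.1.** *Let $\alpha>0$.*

(a) *For every tapered profile, $\int_{\mathbb R}\mathbb E_\theta\tau(\alpha)\,d\theta<\infty$.*

(b) *The integral*
$$
I_\alpha(v)=\int_0^\infty\theta\,\mathbb P_\theta\{X(u)\le-\alpha\min(1,u^{1/4})\text{ for some }0<u\le v\}\,d\theta
$$
*is finite for $v=\infty$ and tends to 0 as $v\to0$.*

*Proof.* (a) By (8), $\int\mathbb P_\theta\{\tau(\alpha)>u\}\,d\theta\le2\alpha h(u)/u$, which is integrable over $(0,1]$. Given the path up to time $k$, the probability that $|X(k+1)|<\alpha\bar h$ is at most some $p<1$ that does not depend on $\theta$. Thus
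$$
\mathbb P_\theta\{\tau(\alpha)>k+1\}\le p^k\,\mathbb P_\theta\{|X(1)|<\alpha\bar h\},
$$
and (8) finishes the proof.

(b) Let $w=2^{-j}$ with $j\ge0$. A crossing during $[w/2,w]$ requires
$$
\min_{u\le w}\sqrt2B(u)\le-\alpha(w/2)^{1/4}-\theta w/2 .
$$
This has probability at most $\exp(-\alpha^2w^{-1/2}/8-\theta^2w/16)$. Its integral against $\theta\,d\theta$ is $(8/w)\exp(-\alpha^2w^{-1/2}/8)$, which is summable in $j$. A crossing after time 1 has probability at most $e^{-\alpha\theta}$. ∎

**Proof of Proposition 3.1.** Lemma A.1 and (2) give $J(h)<\infty$. With $\kappa_\infty=\sup_A\kappa_A$, it is clear that $\kappa_\infty\le\kappa\le\inf_hJ(h)$.

To see that $\kappa_1>0$, take any test and any $\theta\in[1/2,1]$. Apply the Neyman–Pearson lemma at time 1 to the decision that equals $\psi$ on $\{\tau\le1\}$ and 1 otherwise. This gives
$$
2\Phi(-1)\le\mathbb P_\theta\{\psi=-1\}+\mathbb P_{-\theta}\{\psi=1\}+\mathbb P_{-\theta}\{\tau>1\}\le2(r_\theta+r_{-\theta}).
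$$

It remains to show that $\inf_hJ(h)\le\kappa_\infty$. Fix $\zeta>0$ and $u_0\in(0,1)$, and put $v=2u_0$. For a test with $\tau\ge v$, call $\int(r_\theta-2v)\,d\theta$ its *reduced risk*.

*Step 1: a test on a finite grid.* Take $z,A>0$ and a grid $v=u_1<\dots<u_K=U$ of mesh at most $w$. Choose a test $(\tau,\psi)$ with $\int_{-A}^Ar_\theta\,d\theta\le\kappa_\infty+\zeta$, and modify it as follows.

- If $|X(v)|\ge z$, stop at $v$ and report the sign of $X(v)$.
- Otherwise, if $\tau\le U$, stop at the first grid point at or after $\tau$ and report $\psi$.
- In the remaining case, stop at $U$ and report the sign of $X(U)$.

The reduced risk of this test is at most
$$
\kappa_\infty+\zeta+2\int_0^\infty\theta\,\mathbb P_\theta\{X(v)\le-z\}\,d\theta+\frac1U+\frac{4wz}v+\int_{|\theta|>A}(2U+|\theta|)\,\mathbb P_\theta\{|X(v)|<z\}\,d\theta .
$$
The last four terms bound, in order, errors at $v$, errors at $U$, the cost of rounding up to the grid, and the remaining risk for $|\theta|>A$. Choosing $z$, $U$, $w$, and $A$ in that order makes the total at most $\kappa_\infty+2\zeta$.

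*Step 2: threshold form.* Under the measure $d\theta\,\mathbb P_\theta$, the law of $\theta$ given the path up to $u_k$ is $\mathcal N(m_k,2/u_k)$, where $m_k=X(u_k)/u_k$. Given the path up to $v$, the sequence $(m_k)$ has independent centered normal increments. The best decision on stopping at $u_k$ is the sign of $m_k$, and its posterior loss is half the posterior mean of $|\theta|$ minus $|m_k|/2$.

Minimizing the reduced risk on the grid therefore amounts to maximizing the expectation of $|m_k|/2-2u_k$ at the stopping index. By backward induction, the continuation value at each $k<K$ is even and $\frac12$-Lipschitz in $m_k$. Stopping is optimal for large $|m_k|$, because the possible gain $\frac12\mathbb E[|m_K|-|m_k|\mid m_k]$ then tends to zero while continuing has a positive cost.

Hence an optimal grid test stops at the first $u_k$ with $|X(u_k)|\ge z_k$, for finite numbers $z_k\ge0$ with $z_K=0$. Its reduced risk is at most $\kappa_\infty+2\zeta$.

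*Step 3: a tapered profile.* For large $j$, let $h_j(u)=u^{1/4}$ on $(0,u_0]$ and $h_j(u)=1/j$ on $[u_K,\infty)$. In between, let $h_j$ be piecewise linear. Give it the value $\max(z_k,1/j)$ at $u_k$ for $k\ge1$, and the value $j$ at those points $u_k\pm1/j$, $0\le k\le K$, that lie in $(u_0,u_K)$.

Let $\tau_j$ be the exit time for $h_j$. The event $S=\{\tau_j>u_0\}$ does not depend on $j$. By (8),
$$
\int\mathbb E_\theta\min(\tau_j,v)\,d\theta\le10u_0^{1/4}.
$$
Errors on $S^c$ contribute at most $2I_1(u_0)$ to $J(h_j)$.

On $S$, the times $\tau_j$ converge almost surely to the stopping time of Step 2, and the decisions eventually agree. This follows from path continuity, since $|X(u_k)|\ne z_k$ almost surely. After time $u_K$, the exit occurs no later than the exit from $(-1,1)$, whose time has uniformly bounded moments. Thus the quantities
$$
\mathbb E_\theta\big[2(\tau_j-v)^++|\theta|1_{\{\theta X(\tau_j)<0\}};S\big]
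$$
converge and are bounded by a constant multiple of $(1+|\theta|)\mathbb P_\theta\{|X(u_0)|<u_0^{1/4}\}$, which is integrable. Dominated convergence gives
$$
\limsup_jJ(h_j)\le\kappa_\infty+2\zeta+20u_0^{1/4}+2I_1(u_0).
$$
Let $\zeta$ and $u_0$ tend to zero. ∎

**Proof of Proposition 4.1.** Generate an infinite sequence of measurements for each alternative. For $t\ge t^0$, exactly one of the attainable precisions $\beta_x^0,\beta_x^0+1,\dots$ lies in $[t,t+1)$. Let $m_x(t)$ be the posterior mean of $x$ at that precision.

Suppose that the largest precision reaches $t+1$ by time $T_\ell$, and consider the measurement that first causes this. Just before it, the measured alternative $x$ has precision in $[t,t+1)$. By Lemma 4.1, so does its partner. Lemma 4.2(a) then shows that
$$
\min_{x\ne y}|m_x(t)-m_y(t)|\le\ell/t. \tag{9}
$$

Put $Q=\lceil2M^4\ell^2\rceil$ and $t_j=t^0+jQ$. Condition on $Y$ and on the measurements that determine the values $m_x(t_{j-1})$. Each difference $m_x(t_j)-m_y(t_j)$ is then normal, with variance at least
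$$
\frac{2Q}{(t_j+1)^2}\ge\frac Q{2t_j^2}.
$$
The conditional probability of (9) at $t_j$ is therefore at most $M^2\ell/\sqrt{\pi Q}<1/2$. It follows that
$$
\mathbb P\Big\{\sup_{n\le T_\ell}t^n\ge t_j+1\Big\}\le2^{-j}.
$$
Since $n\le Mt^n$, this proves both claims. ∎

**Proof of Proposition 4.2.** Gaussian maximal inequalities on dyadic and unit intervals, together with Proposition 4.1, give $\mathbb P(\mathcal G^c)\le CL^3e^{-\lambda^2/C}$. We have $\mathbb EN^2\le CL^4$ and $\mathrm{OC}\le2\max_x|Y_x|$. By the Cauchy–Schwarz inequality, the contributions of $\mathcal G^c$ are negligible. Also $\mathbb P(\mathcal H)\le C\eta$.

We now work on $\mathcal G$. By (4), for $n\le N$,
$$
|\mu_x^n-Y_x|\le C\lambda/\sqrt{\beta_x^n},\qquad \Delta_x^n\le C\lambda. \tag{10}
$$
Lemma 4.2(b) at time $T$ gives $\beta_x^T\ge L^{1/8}/(C\lambda)$ for every $x$. Hence, for large $L$,
$$
|\mu_x^n-Y_x|\le L^{-1/18}\qquad(T\le n\le N). \tag{11}
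$$

*Opportunity cost.* Suppose that $j\ne a$ is selected. Put $d=\mu_j^N-\mu_a^N$ and $\beta=\min(\beta_a^N,\beta_j^N)$. Both $\Delta_a^N$ and $\Delta_j^N$ are at most $d$. By Lemma 4.2(b) and (2),
$$
\beta d\ge C^{-1}\min(L,L^{1/2}\beta^{1/4}).
$$
By (10), $\mathrm{OC}+d\le C\lambda/\sqrt\beta$. These two inequalities force $\beta\ge L^2/(C\lambda^4)$, and so $\mathrm{OC}\le C\lambda^3/L$.

A positive opportunity cost is at least $\delta$. Summing over triples of alternatives gives $\mathbb P(\{\delta\le r\}\cap\mathcal H)\le Cr\eta$. Therefore
$$
\mathbb E[\mathrm{OC};\mathcal G\cap\mathcal H]\le C\lambda^6\eta/L^2=o(L^{-2}).
$$

*Sample size.* Define
$$
\delta_*=\min\{|Y_x-Y_y|:x\ne y,\ Y_x\ge Y_{(1)}-\eta\}.
$$
Suppose $x$ is measured at a time $n\in[T,N)$, with partner $y$. By Lemma 4.1 and (11), one of $x,y$ has a true value within $\eta$ of the best. Lemmas 4.1 and 4.2(a), together with (10), give
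$$
\delta_*\le|Y_x-Y_y|\le\frac{CL}{\beta_x^n}+\frac{C\lambda}{\sqrt{\beta_x^n}}\le\frac{C\lambda^2L}{\beta_x^n},
$$
where the last step uses $\beta_x^n\le\lambda^2L^2$. Since $t^T\le t_*$ and $\delta_*\le2\lambda$, we obtain
$$
N/M\le t^N\le C\lambda^2L\min(L,1/\delta_*)\qquad\text{on }\mathcal G. \tag{12}
$$

On $\mathcal H$ there are distinct $i,j,k$ with $\delta_*=|Y_i-Y_j|$ and $|Y_j-Y_k|\le2\eta$. To see this, suppose first that $\delta>\eta$, and take the three best alternatives in order. Otherwise, take a pair $i,j$ attaining $\delta_*$ with $Y_j\ge Y_{(1)}-\eta$, and take for $k$ one of the three best outside this pair.

Conditioning on $Y_j$ and summing over triples now gives
$$
\mathbb E[\min(L,1/\delta_*);\mathcal H]\le C\lambda\eta. \tag{13}
$$
By (12), $\mathbb E[N;\mathcal G\cap\mathcal H]\le C\lambda^3\eta L=o(L)$. ∎

**Proof of Proposition 4.3.** Work on $\mathcal A$, with $T\le n\le N$. By (11), $a$ and $b$ have the two largest posterior means. Thus $\Delta_a^n=\Delta_b^n=:d^n$, and whenever KG measures one of the pair, it measures one with precision $s^n$. By induction,
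$$
\max(\beta_a^n,\beta_b^n)\le\max(t_*,s^n+1).
$$
Any other measured alternative has its partner in $\{a,b\}$, so Lemma 4.1 gives $t^n\le\max(t_*,s^n+1)+1$.

Suppose now that $s^n\ge t_*$. Then $\beta_a^n,\beta_b^n\in[s^n,s^n+1]$ and $t^n\in[s^n,s^n+2]$. For $x\in\{a,b\}$, we have $|\rho(s^n)/\beta_x^n-1|\le1/s^n$. Also $0\le\rho(s^n)-s^n\le1/2$. Hence (4) and the definition of $\mathcal G$ give
$$
\big|\rho(s^n)(\mu_a^n-\mu_b^n)-D(s^n)\big|\le C\lambda. \tag{14}
$$
Since $\log h(u)$ is a Lipschitz function of $\log u$, we also have
$$
\frac{\ell(t')+O(\lambda)}{\ell(t)}=1+o(\omega)\qquad(t,t'\ge t_*,\ |t-t'|\le2). \tag{15}
$$

At time $N$, Lemma 4.2(b) gives $\rho(s^N)d^N\ge\ell(t^N)-1\ge L^{1/2}/C$. By (10), $s^N\ge L^{1/2}/(C\lambda)>t_*+1$. Now (14) and (15) show that
$$
|D(s^N)|>(1-\omega)\ell(s^N),
$$
and that $D(s^N)$ has the sign of $\mu_a^N-\mu_b^N$.

To finish (a), we show that $|D(t)|<(1+\omega)\ell(t)$ for all $t\in(0,s^N]$. If $t\le t_*+1$, then
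$$
|D(t)|\le C\lambda t_*^{3/4}t^{1/4}=o(L^{1/2})\,t^{1/4},
$$
and the claim follows from (2).

If $t_*+1<t\le s^N$, let $n\ge T$ be the last time with $s^n<t$. Then $n<N$, one of the pair is measured at time $n$, and $s^n\ge t-1$. Since the procedure has not stopped, Lemma 4.2(a) gives $\rho(s^n)d^n\le\ell(t^n)$. By (14) and the increment bound in $\mathcal G$,
$$
|D(t)|\le\ell(t^n)+C\lambda .
$$
The claim follows from (15).

For (b), let $x$ have true rank $k\ge3$. Since $\delta_k\ge\eta$, (11) gives $\Delta_x^n=(1+o(1))\delta_k$ uniformly for $T\le n\le N$. By Lemma 4.2(a), $x$ is measured after time $T$ only when $\beta_x^n\Delta_x^n\le\ell^*$. Thus
$$
\beta_x^N\le\max\{t_*,\,1+(1+o(1))\ell^*/\delta_k\}.
$$
For the flat profile, $\ell^*=L$, and Lemma 4.2(b) gives $\rho(\beta_x^N)\Delta_x^N\ge L-1$. Since $L/\delta_k\ge L/(2\lambda)$ and $t_*=o(L/\lambda)$, the two bounds agree to first order. ∎

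**Proof of Theorem 5.1.** For $h\equiv1$ and $\theta>0$, optional stopping applied to $e^{-\theta X(u)}$ and $X(u)-\theta u$ gives
$$
\mathbb P_\theta\{X\text{ hits }-\alpha\text{ before }\alpha'\}=\frac{1-e^{-\theta\alpha'}}{e^{\theta\alpha}-e^{-\theta\alpha'}}\le e^{-\theta\alpha}, \tag{16}
$$
$$
\mathbb E_\theta\tau(\alpha)=\frac\alpha\theta\tanh\frac{\alpha\theta}2. \tag{17}
$$

*Opportunity cost.* On $\mathcal A$, we have $\mathrm{OC}=\delta1_{\{x^N=b\}}$. By Proposition 4.3(a), selecting $b$ implies that $X$ hits $-(1-\omega)$ before $1+\omega$. Conversely, $b$ is selected if $X$ hits $-(1+\omega)$ before $1-\omega$.

The expectation of $\delta$ over either hitting event is
$$
L^{-2}\int_0^\infty\theta\,\mathbb P_\theta\{\text{hitting event}\}\,q(\theta/L)\,d\theta .
$$
By (16) and dominated convergence, this is asymptotic to
$$
\frac{2g}{L^2}\int_0^\infty\frac{\theta\,d\theta}{1+e^\theta}=\frac{\pi^2g}{6L^2}.
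$$
Restricting either expectation to $\mathcal A$ changes it by $o(L^{-2})$. Indeed, $\mathcal G^c$ is negligible, and summing over triples gives $\mathbb E[\delta e^{-L\delta/2};\mathcal H]\le C\eta/L^2$. Proposition 4.2 now yields (5).

*Sample size.* On $\mathcal A$, Proposition 4.3 gives
$$
N=2L^2u^N+(1+o(1))L\sum_{k\ge3}\frac1{\delta_k}+O(1),\qquad \tau(1-\omega)\le u^N<\tau(1+\omega). \tag{18}
$$
By (17),
$$
\mathbb E[L^2\tau(\alpha)\mid Y]=\frac{\alpha L}\delta\tanh\frac{\alpha L\delta}2 .
$$
For $\alpha\in[1/2,2]$, this expression and its derivative in $\alpha$ are at most $CL\min(L,1/\delta)$. Replacing $1\pm\omega$ by 1 therefore changes its expectation by $O(\omega L\lambda)=o(L)$.

Since $\delta_*\le\delta$, (13) gives $\mathbb E[L^2\tau(2);\mathcal H]=o(L)$. The same bound holds on $\mathcal G^c$, because $\sup_\theta\mathbb E_\theta\tau(2)^2<\infty$. Each $1/\delta_k$ with $k\ge3$ is integrable, so its expectation over $\mathcal A^c$ tends to zero. Taking expectations in (18) and applying Proposition 4.2 proves the first equality in (6).

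The second equality follows because $q$ is a bounded Lipschitz density:
$$
2\int_0^\infty q(r)\tanh(Lr/2)\,\frac{dr}r=2q(0)\log L+O(1).
$$
Finally, given $Y$, we have $\theta=L\delta\to\infty$, so $\theta\tau(1\pm\omega)\to1$ in probability. The limit of $N/L$ follows from (18). ∎

**Proof of Theorem 6.1.** We first show that alternatives of rank $k\ge3$ use $o(L)$ measurements in expectation. Let $\delta_{\min}>0$ be the smallest distance between two true values. On $\mathcal G$, (12) gives
$$
\ell^*/L\le\sup\{h(u):u\le C\lambda^2/(L\delta_{\min})\}.
$$
The right-hand side is at most $\bar h$ and tends to zero almost surely, because $h$ is tapered. Since $1/\delta_k$ is integrable, Proposition 4.3(b) and dominated convergence prove the claim.

Let $\mathcal E_\omega$ be the event that $X(u)\le-(1-\omega)h(u)$ for some $0<u<\tau(1+\omega)$. Propositions 4.2 and 4.3(a) give
$$
\frac{\mathbb EN}L\le2\int_0^\infty\mathbb E_\theta[\tau(1+\omega)]\,q(\theta/L)\,d\theta+o(1),
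$$
$$
L^2R\le\int_0^\infty\theta\,\mathbb P_\theta(\mathcal E_\omega)\,q(\theta/L)\,d\theta+o(1).
$$

Fix $\theta$. Almost surely, $X(u)/h(u)\to0$ as $u\to0$, so $\tau(1)>0$. The boundary is locally Lipschitz at $\tau(1)$. By the strong Markov property and the law of the iterated logarithm, $|X|$ strictly exceeds $h$ at times arbitrarily soon after $\tau(1)$. Hence $\tau(1+\omega)\downarrow\tau(1)$ as $\omega\downarrow0$. If $X(\tau(1))>0$, path continuity then shows that $\mathcal E_\omega$ fails for all small $\omega$.

For $\omega\le1/2$, we have $\tau(1+\omega)\le\tau(2)$, and $\mathcal E_\omega$ implies that $X$ crosses $-h/2$. Lemma A.1 and (2) therefore supply integrable bounds for both integrands. Using $q(0)=2g$ and symmetry in $\theta$, we obtain (7).

With $L=\gamma^{-1/3}$, (7) gives
$$
\gamma\,\mathbb EN+R\le\big(gJ(h)+o(1)\big)\gamma^{2/3}.
$$
By Proposition 3.1, $h$ can be chosen with $J(h)$ arbitrarily close to $\kappa$, and this choice involves neither $M$ nor the prior. Proposition 6.1 completes the proof. ∎
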